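# THE DYKSTRA ALGORITHM WITH WEIGHTED MEMORY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $C_1,\ldots,C_m$, $m\ge2$, be closed convex subsets of $\mathbf R^n$ with a common point in the zone of a co-finite Legendre function whose Hessian is continuous and positive definite. Dykstra's algorithm with Bregman projections keeps a memory vector for each $C_i$. We multiply this vector by a weight $\theta_i$ and ask for which weights the iterates always converge to a point of the intersection. For $n\ge4$ and nonnegative weights, this happens if and only if the weights are all equal to $1$ or all smaller than $1$. For $I$-projections on a simplex with at least five vertices, no other real weights work. For orthogonal projections, and for $\alpha\ge0$, $0\le\beta<1$, arbitrary weights in $[-\alpha,\beta]$ work for all $m$ and $n$ if and only if $2\alpha+\beta\le1$.

**Keywords**. Bregman projection, convex feasibility, cyclic projections, dual averaging, Dykstra's algorithm, $I$-projection.

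**2020 Mathematics Subject Classification**. 47N10, 65K05, 90C25.

## 1. INTRODUCTION

Dykstra's algorithm differs from the method of cyclic projections in one respect: it remembers the displacement caused by each set, and restores it before returning to that set. It was introduced by Dykstra [11] for cones, extended by Boyle and Dykstra [6] to convex sets in Hilbert space, and adapted by Dykstra [12] to $I$-projections. In 1998 Censor and Reich [9] placed these procedures in a single scheme based on Bregman projections, and analyzed it for half-spaces. Convergence for general convex sets was established by Bauschke and Lewis [4] and by Bregman, Censor and Reich [8]. The corresponding method without memory goes back to Bregman [7].

More recently, Bauschke, Burachik, Herman and Kaya [2] compared the methods with and without memory, and Pinto [17] and Wang and Pong [19] obtained quantitative convergence results. Bauschke, Combettes and Luke [3] had earlier recognized Fienup's basic input-output method as Dykstra's algorithm for two sets, one of which is a subspace and therefore needs no memory.

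In this literature the memory is restored in full for all the non-affine sets, or for none of them. A third possibility appears, evidently through a misprint, in Algorithm 4.1 of [9]. Its formula (4.2) divides by the memory vector where the general scheme would multiply, so that the memory enters with weight $-1$. This suggests a question which we have not found elsewhere. Which weights may be attached to the memory vectors? Since the weights $0$ and $1$ both work, may one keep the memory of some sets and discard that of the others? Does the answer depend on the Bregman function?

We call a vector of weights *safe* if the iterates converge to a point of the intersection whenever that intersection meets the zone. For the class of functions used in [4], which we call *admissible*, and for $m\ge2$ sets, we prove the following:

In dimension $n\ge4$, nonnegative weights are safe if and only if they are all equal to $1$ or all smaller than $1$; (1.1)

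For $I$-projections on a simplex with at least five vertices, these are the only safe real weights; (1.2)

For orthogonal projections, and for $\alpha\ge0$, $0\le\beta<1$, all the vectors in $[-\alpha,\beta]^m$ are safe, for all $m$ and $n$, if and only if $2\alpha+\beta\le1$; (1.3)

and

In dimension $n\ge4$, the set of common weights which are safe for every $m$ contains $[0,1]$ and is contained in $[-\frac12,1]$. The first bound is attained by $I$-projections and the second by orthogonal projections. (1.4)

In particular, the safe weights do not form a convex set, and the obvious hybrid of the methods of Bregman and Dykstra can diverge. Mixed weights in $[0,1]$ do give convergence for polyhedral sets, or under a relative interior condition. Unless all the weights equal $1$, the limit is not claimed to be the projection of the starting point.

Section 2 contains the weighted scheme and its basic identity. Nonnegative weights are treated in Section 3, $I$-projections in Section 4, and orthogonal projections in Section 5. The standard facts on Bregman projections that we use are collected in an Appendix.

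## 2. THE ALGORITHMIC SCHEME WITH WEIGHTED MEMORY

Let $f$ be an admissible function with zone $S\subseteq\mathbf R^n$ (Definition A.1). A *problem* consists of a point $r\in S$ and closed convex sets $C_1,\ldots,C_m$ whose intersection $C$ meets $S$. Let $\theta\in\mathbf R^m$ be given.

**Algorithm 2.1**

**Initialization:** *Put $x_m^0\triangleq r$ and $q_i^0\triangleq0$ for all $i$.*

**Iterative step:** *For $k\ge1$ put $x_0^k\triangleq x_m^{k-1}$. For $i=1,\ldots,m$ in turn, define $z_i^k$, the iterate $x_i^k$ and the memory vector $q_i^k$ by*

$$\nabla f(z_i^k)=\nabla f(x_{i-1}^k)+\theta_iq_i^{k-1},\qquad x_i^k=P^f_{C_i}(z_i^k),\qquad q_i^k=\nabla f(z_i^k)-\nabla f(x_i^k).\tag{2.1}$$

For $\theta=\mathbf 1\triangleq(1,\ldots,1)$ this is the scheme of [9], and for $\theta=0$ it is the method of cyclic Bregman projections. By (A.1), the pair $(x_i^k,q_i^k)$ is the unique solution of

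$$\nabla f(x_{i-1}^k)-\nabla f(x_i^k)=q_i^k-\theta_iq_i^{k-1},\qquad x_i^k\in C_i\cap S,\qquad q_i^k\in N_{C_i}(x_i^k),\tag{2.2}$$

where $N_{C_i}$ denotes the normal cone.

**Definition 2.1** *The iterates converge if the $m$ sequences $\{x_i^k\}_{k\ge1}$ have a common limit, which then lies in $C$. The vector $\theta$ is safe for $f$ if the iterates converge for every problem.*

Three observations will be used in the counterexamples.

(a) If $C_i$ is affine, then $x_i^k=P^f_{C_i}(x_{i-1}^k)$ regardless of $\theta_i$, because the normal cone is a fixed subspace.

(b) A set equal to $\mathbf R^n$ has no effect. For two sets $A$ and $B$ with $r\in B$, it is immaterial which is visited first. Hence a divergent two-set example with $r\in B$ shows that every $\theta$ containing its two weights is unsafe.

(c) The algorithm commutes with invertible affine changes of variables. Its iterates do not change if $f$ is multiplied by a positive number or if an affine function is added to $f$.

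For $c\in C$ and $k,l\ge1$, define the nonnegative numbers

$$\sigma_i^k(c)\triangleq\langle q_i^k,x_i^k-c\rangle,\qquad G_i(k,l)\triangleq\langle q_i^k,x_i^k-x_i^l\rangle,$$

and let both be zero for $k=0$. For $c\in C\cap S$ and $0\le i\le m$, put

$$V_i^k(c)\triangleq D_f(c,x_i^k)+\sum_{j\le i}\sigma_j^k(c)+\sum_{j>i}\sigma_j^{k-1}(c).$$

Then $V_0^1(c)=D_f(c,r)$ and $V_0^{k+1}=V_m^k$. The next lemma is the weighted form of the identity underlying [6] and [4].

**Lemma 2.1** *For all real weights and all $c\in C\cap S$,*

$$V_{i-1}^k(c)-V_i^k(c)=D_f(x_i^k,x_{i-1}^k)+(1-\theta_i)\sigma_i^{k-1}(c)+\theta_iG_i(k-1,k).\tag{2.3}$$

**Proof.** By (A.2) and (2.2),

$$D_f(c,x_{i-1}^k)-D_f(c,x_i^k)=D_f(x_i^k,x_{i-1}^k)+\sigma_i^k(c)-\theta_i\langle q_i^{k-1},x_i^k-c\rangle .$$

The last inner product equals $\sigma_i^{k-1}(c)-G_i(k-1,k)$. Add $\sigma_i^{k-1}(c)-\sigma_i^k(c)$ to both sides. ∎

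## 3. CONVERGENCE FOR NONNEGATIVE WEIGHTS

We begin with the positive results. The first assertion of part (iii) is the theorem of Bauschke and Lewis [4]. We repeat the argument of [6] and [4] because the second assertion depends on it.

**Theorem 3.1** *Let $f$ be admissible, let $\theta\in[0,1]^m$, and fix a problem.*

*(i) The iterates stay in a compact subset of $S$, the sum $\sum_{k,i}\|x_i^k-x_{i-1}^k\|^2$ is finite, and all cluster points lie in $C$.*

*(ii) The iterates converge if each $C_i$ with $\theta_i=1$ is polyhedral or satisfies $C\cap\operatorname{ri}C_i\ne\emptyset$.*

*(iii) For $\theta=\mathbf 1$ the iterates converge to $P_C^f(r)$. As $\theta\to\mathbf 1$ in $[0,1]^m$, all cluster points tend to $P^f_C(r)$.*

**Proof.** Fix $c\in C\cap S$. All the terms on the right of (2.3) are nonnegative. Hence $D_f(c,x_i^k)\le V_i^k(c)\le D_f(c,r)$, and these terms are summable. Part (i) follows from Lemma A.1.

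To prove (ii), take a subsequence along which $x_m^k\to\bar x\in C\cap S$. Along it $x_i^k\to\bar x$ for every $i$. We claim that also $\sigma_i^k(\bar x)\to0$.

**Case I.** $\theta_i<1$. Then $\sum_k\sigma_i^k(\bar x)<\infty$ by (2.3).

**Case II.** $C_i$ is polyhedral. When $x_i^k$ is near $\bar x$, each constraint active at $x_i^k$ is active at $\bar x$. Thus $\sigma_i^k(\bar x)=0$.

**Case III.** $C$ meets $\operatorname{ri}C_i$. Moving along a segment towards a point of $C\cap S$, we find $c\in C\cap S\cap\operatorname{ri}C_i$. Let $\Pi$ be the orthogonal projection onto the span of $C_i-C_i$. Then $\varepsilon\|\Pi q_i^k\|\le\sigma_i^k(c)\le D_f(c,r)$ for some $\varepsilon>0$ independent of $k$. Therefore $\sigma_i^k(\bar x)=\langle\Pi q_i^k,x_i^k-\bar x\rangle\to0$.

It follows that $V_m^k(\bar x)\to0$ along the subsequence. By monotonicity $V_i^k(\bar x)\to0$ along the whole sequence, and so $x_i^k\to\bar x$.

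For (iii), let $\theta=\mathbf 1$ and $\epsilon_k\triangleq\sum_i\|x_i^k-x_{i-1}^k\|$. Since $\sum\epsilon_k^2<\infty$, (2.2) and (A.3) give $\|q_i^k\|=O(\sqrt k)$, and there is a subsequence along which $\sqrt k\,\epsilon_k\to0$ and $x_m^k\to\bar x$. Also $\sum_iq_i^k=\nabla f(r)-\nabla f(x_m^k)$. Along the subsequence we obtain, for every $c\in C$,

$$0\le\sum_i\sigma_i^k(c)\to\langle\nabla f(r)-\nabla f(\bar x),\bar x-c\rangle .$$

Hence $\bar x=P_C^f(r)$, and $V_i^k(\bar x)\to0$ as before. Given $\varepsilon>0$, fix $k$ with $V_m^k(\bar x)<\varepsilon$. By continuity this inequality persists for $\theta\in[0,1]^m$ near $\mathbf 1$. Every cluster point $y$ then satisfies $D_f(\bar x,y)\le\varepsilon$, and Lemma A.1 completes the proof. ∎

Neither $\theta=0$ nor $\theta=\mathbf 1$ requires the additional hypothesis of part (ii). For mixed weights it cannot be omitted.

**Theorem 3.2** *Let $f$ be admissible, $n\ge4$ and $0\le\beta<1$. There is a problem with two sets $A$ and $B$, where $A$ is compact and $r\in B$, for which neither of the sequences generated with $\theta=(1,\beta)$ converges.*

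**Proof.** The idea is to let $B$ push the memory of $A$ to infinity along a parabola, at a very small cost in $V$. The iterates then follow an oscillating curve in $A$. Our set $A$ resembles the one used by Cominetti, Roshchina and Williamson [10] for under-relaxed projections, and a very flat cone is also the main device of Hundal [13].

**Step 1: The sets.** By (c) we may assume that $[-1,1]^n\subset S$, that $f(0)=0$ and $\nabla f(0)=0$, and that $0\le f\le1$ on this cube. Denote the first four coordinate functions by $u,v,w,t$. Coordinates which are not displayed are zero. For $0<\delta\le1$, define

$$A\triangleq\overline{\operatorname{conv}}\{(s,s^2,\cos\log s,0)\mid0<s\le1\},\qquad B\triangleq\{x\mid\langle\nu(s),x\rangle\le0,\ 0\le s\le\infty\},$$

where $\nu(s)\triangleq(-\delta e^{-s},\delta(1+s)e^{-s},0,-1)$ and $\nu(\infty)\triangleq(0,0,0,-1)$. Both sets contain $0$. On $A$ we have $u\ge0$, $u^2\le v$ and $t=0$, and on $B$ we have $t\ge0$. On $A\cap B$ we have $(1+s)v\le u$ for all $s\ge0$, whence $u=v=0$.

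The vectors $\nu(s)$ form a compact set whose convex hull misses $0$, so they generate the polar cone of $B$. Thus each $p\in N_B(b)$ is a finite positive combination of vectors $\nu(s)$ orthogonal to $b$. In particular,

$$p=(-\mu,\mu',0,-\lambda),\qquad0\le\mu\le\mu'\le\delta\lambda,\qquad\|p\|\le2\lambda,\qquad\langle p,b\rangle=0.\tag{3.1}$$

Consider an $s$ which occurs in this combination. It maximizes $\langle\nu(\cdot),b\rangle$. If $0<s<\infty$, differentiation gives $u(b)=sv(b)$, and hence $t(b)=\delta e^{-s}v(b)$. If $s=0$, then $t(b)=\delta(v(b)-u(b))$. If $s=\infty$, then $t(b)=0$. In all cases $t(b)\le\delta e^{-s}(v(a)+2\|a-b\|)$ for every $a\in A$. Summing over the combination, we get

$$\lambda\,t(b)\le\mu\,\bigl(v(a)+2\|a-b\|\bigr),\qquad a\in A.\tag{3.2}$$

**Step 2: The iteration.** Take $\xi_1\ge800$ and $\eta_1\triangleq\xi_1^2/800$. Let $r$ be the Bregman projection of $(\nabla f)^{-1}(\xi_1,-\eta_1,0,0)$ onto the hyperplane $\{t=1\}$. The first three coordinates of $\nabla f(r)$ are then $\xi_1,-\eta_1,0$, and $r\in B$ for all small $\delta$.

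Write $a^k,q^k$ for the iterates and memory vectors of $A$. Write $b^k$ and $p^k=(-\mu_k,\mu'_k,0,-\lambda_k)$ for those of $B$. The vectors $\zeta^k\triangleq\nabla f(a^k)+q^k$ satisfy $\zeta^1=\nabla f(r)$ and

$$\zeta^k-\zeta^{k+1}=\nabla f(a^k)-\nabla f(b^k)=p^k-\beta p^{k-1}.\tag{3.3}$$

Their first three coordinates are therefore $\xi_k,-\eta_k,0$, where, by (3.1),

$$\eta_k\ge\xi_k\ge\xi_1+(1-\beta)\sum_{l<k}\mu_l.\tag{3.4}$$

The point $a^k$ maximizes $\langle\zeta^k,\cdot\rangle-f$ over $A$. The maximal value $\Phi_k$ is nonnegative because $0\in A$. It equals $V_1^k(0)$, so it does not increase with $k$. Put

$$s_k\triangleq\frac{\xi_k}{2\eta_k}\in(0,1),\qquad M_k\triangleq\frac{\xi_k^2}{4\eta_k},\qquad E_k\triangleq\frac{v-2s_ku+s_k^2}{s_k^2}.$$

On $A$ we have $\langle\zeta^k,\cdot\rangle=M_k(1-E_k)$. The affine function $E_k$ equals $(s/s_k-1)^2$ on the curve generating $A$, so its minimum over $A$ is $0$. Consequently,

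$$M_k-1\le\Phi_k\le M_k,\qquad M_kE_k(a^k)\le1.\tag{3.5}$$

Since $M_1=200$, we have $199\le\Phi_1\le200$ and $M_k\le201$. From $\langle\zeta^k,a^k\rangle\ge0$ and $u\le\sqrt v$ we also get

$$v(a^k)\le(\xi_k/\eta_k)^2\le804^2/\xi_k^2.\tag{3.6}$$

**Step 3: The decrease of $\Phi_k$ is small.** By (2.3), all the points $a^k,b^k$ lie in the compact set $K\triangleq\operatorname{conv}\{x\in S\mid D_f(0,x)\le200\}$. Let $L$ be the constant in (A.3) for $K$. Neither $K$ nor $L$ depends on $\xi_1$ or $\delta$.

Put $\ell_k\triangleq\lambda_k+\lambda_{k-1}$ and $\Lambda_N\triangleq\sum_{k\le N}\lambda_k^2$, so that $\sum_{k\le N}\lambda_k\ell_k\le2\Lambda_N$. From (3.3), (A.3) and the monotonicity of $N_A$,

$$\|a^k-b^k\|\le2L\ell_k,\qquad\|a^{k+1}-a^k\|\le2L\ell_k.$$

Using $a^k$ as a competitor in the maximum which defines $\Phi_{k+1}$, we find

$$\Phi_k-\Phi_{k+1}\le\langle p^k-\beta p^{k-1},a^k\rangle=\langle p^k,a^k-b^k\rangle-\beta\langle p^{k-1},a^k-b^{k-1}\rangle .$$

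The first term is at most $4L\lambda_k\ell_k$. The second vanishes for $k=1$, and otherwise has modulus at most $8L\lambda_{k-1}\ell_{k-1}$. Hence

$$\Phi_1-\Phi_{N+1}\le24L\Lambda_N.\tag{3.7}$$

Next, $b^k-a^k=-H(p^k-\beta p^{k-1})$, where $H$ is the inverse of the mean of $\nabla^2f$ over $[a^k,b^k]$. The eigenvalues of $H$ lie in $[1/L,L]$. Taking fourth coordinates gives $H_{44}(\lambda_k-\beta\lambda_{k-1})\le t(b^k)+2L\delta\ell_k$. The right side is nonnegative, so

$$\lambda_k-\beta\lambda_{k-1}\le L\,t(b^k)+2L^2\delta\ell_k.$$

Multiply by $\lambda_k$, and use (3.2) and $\mu_k\le\delta\lambda_k$, to get

$$\lambda_k^2-\beta\lambda_k\lambda_{k-1}\le L\mu_kv(a^k)+6L^2\delta\lambda_k\ell_k.$$

Summation and (3.6) now yield

$$(1-\beta-12L^2\delta)\Lambda_N\le804^2L\sum_{k\le N}\mu_k/\xi_k^2.\tag{3.8}$$

By (3.3), $\lambda_k\le L\operatorname{diam}K/(1-\beta)$. Hence there is $\delta_0>0$, independent of $\xi_1$, such that $\delta\le\delta_0$ implies $\mu_k\le1$ and $12L^2\delta\le(1-\beta)/2$. For such $\delta$, (3.4) gives $\xi_k\ge\xi_1-1+(1-\beta)\sum_{l\le k}\mu_l$, and so

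$$\sum_k\frac{\mu_k}{\xi_k^2}\le\int_0^\infty\frac{dy}{(\xi_1-1+(1-\beta)y)^2}=\frac1{(1-\beta)(\xi_1-1)}.$$

By (3.8) we can therefore fix $\xi_1$ so large that $24L\Lambda_N\le99$ for all $N$ and all $\delta\le\delta_0$. This determines $r$. We then fix $\delta\le\delta_0$ with $r\in B$. By (3.5) and (3.7), $M_k\ge\Phi_k\ge100$ for all $k$.

**Step 4: Oscillation.** By Theorem 3.1(i), $u(a^k)\to0$. Since $100\le\Phi_k\le\xi_ku(a^k)$, it follows that $\xi_k\to\infty$ and $s_k=2M_k/\xi_k\to0$. Both $\xi_k$ and $\eta_k$ tend to infinity with bounded increments, so $\log s_{k+1}-\log s_k\to0$. Thus $1$ and $-1$ are cluster values of $\cos\log s_k$.

We claim that

$$|w-\cos\log s_k|\le\tfrac13+32E_k\quad\text{on }A.\tag{3.9}$$

By convexity and continuity it suffices to check this on the generating curve. If $|s/s_k-1|\le\frac14$, the left side is at most $\log\frac43<\frac13$. Otherwise $32E_k\ge2$, and the claim again holds.

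By (3.5) and (3.9), $|w(a^k)-\cos\log s_k|<\frac23$. Hence $\limsup w(a^k)\ge\frac13$ and $\liminf w(a^k)\le-\frac13$. Since $a^k-b^k\to0$, neither sequence converges. ∎

For orthogonal projections and $\theta=(1,0)$, the algorithm reads

$$z^{k+1}=z^k+P_BP_Az^k-P_Az^k.$$

This is the basic input-output recursion of [3], with a convex set in place of the subspace. It is also dual averaging [14], with constant parameters, for minimizing the smooth convex function $\frac12\operatorname{dist}^2(\cdot,B)$ over $A$. Theorem 3.2 shows that the points $P_Az^k$ can fail to converge in $\mathbf R^4$. Related phenomena at the boundary of the domain of a Legendre function were found by Bolte and Pauwels [5] and by Pauwels [16]. In our example the admissible function is arbitrary, and the iterates stay away from the boundary of its zone.

**Theorem 3.3** *Let $f$ be admissible, $n\ge4$ and $m\ge2$. A vector $\theta\in[0,\infty)^m$ is safe for $f$ if and only if $\theta=\mathbf 1$ or $\theta\in[0,1)^m$.*

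**Proof.** In view of Theorems 3.1 and 3.2 and of (b), it remains to exclude a weight $\theta_i>1$. Normalize $f$ as in Step 1. Let $e$ be the first unit vector, and give the weight $\theta_i$ to the segment $A\triangleq[0,e]$. Let $B$ be the line spanned by a point $r\in S\setminus\mathbf Re$, and put $b\triangleq P_B^f(e)$.

By (A.1) and (A.2), $D_f(0,b)\le D_f(0,e)$. Hence $\|\nabla f(b)-\nabla f(e)\|\le\kappa$ for some $\kappa$ independent of $r$. Since $\nabla f$ is continuous and onto, we can choose $r$ with $\langle\nabla f(r)-\nabla f(e),e\rangle\ge\kappa/(\theta_i-1)$. Now $N_A(e)=\{q\mid\langle q,e\rangle\ge0\}$. By (a), (2.2) and induction, every iterate in $A$ equals $e$, and its memory vector satisfies $\langle q^k,e\rangle\ge\kappa/(\theta_i-1)$. As $e\notin B$, there is no common limit. ∎

We do not know whether Theorem 3.2 remains true for $n=3$.

## 4. THE CASE OF $I$-PROJECTIONS

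Let $\Delta_n$ be the probability simplex in $\mathbf R^n$. The function $\sum_jx_j\log x_j$ is admissible on the $(n-1)$-dimensional affine hull of $\Delta_n$, and its zone consists of the positive probability vectors. Its gradient is the coordinatewise logarithm $\log x$, taken modulo constant vectors, and its Bregman projections are the $I$-projections. Algorithm 2.1 is Dykstra's procedure [12] when $\theta=\mathbf 1$. When $\theta=-\mathbf 1$ it is Algorithm 4.1 of [9] as printed.

**Theorem 4.1** *Consider Algorithm 2.1 with $I$-projections on $\Delta_n$ and $m\ge2$ sets.*

*(i) If $n\ge4$ and some weight is negative, there is a problem with polyhedral sets for which the iterates in one of the sets alternate between two distinct points.*

*(ii) If $n\ge5$, a vector $\theta\in\mathbf R^m$ is safe if and only if $\theta=\mathbf 1$ or $\theta\in[0,1)^m$.*

**Proof.** Part (ii) follows from (i) and Theorem 3.3. For (i) we construct in $\Delta_4$ a triangle $A$, with a given weight $\vartheta<0$, and a segment $B$ containing $r$. In this proof subscripts on vectors denote coordinates, and $\bar x\triangleq(x_2,x_1,x_4,x_3)$.

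For large $R$, put $\rho\triangleq1-e^{-R}-R^{-1}$ and

$$b\triangleq(e^{-R},R^{-1},\tfrac23\rho,\tfrac13\rho),\qquad a\triangleq(\tfrac12,R^{-2},a_3,a_4),\qquad c\triangleq\tfrac12(b+\bar b).$$

The positive numbers $a_3,a_4$ are determined by $a\in\Delta_4$ and

$$\langle\log a-\log b,\,b-\bar b\rangle=(e^{-R}-R^{-1})\Bigl(R+\log\frac R2\Bigr)+\frac\rho3\log\frac{a_3}{2a_4}=0.\tag{4.1}$$

As $R\to\infty$ we have $a_3/a_4\to2e^3$, so $a_3$ and $a_4$ stay away from zero.

Let $A\triangleq\operatorname{conv}\{c,a,\bar a\}$, and let $B$ be the part in $\Delta_4$ of the line through $b$ and $\bar b$. Both sets contain the positive vector $c$. By (4.1), the $I$-projections of $a$ and $\bar a$ onto $B$ are $b$ and $\bar b$. Within the zone $B$ coincides with a line, so its weight is irrelevant by (a).

Define

$$h\triangleq\langle\log b-\log\bar a,\,\bar a-c\rangle,\qquad h'\triangleq\langle\log b-\log\bar a,\,a-c\rangle .$$

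The first coordinate of $\log b-\log\bar a$ is $-R+2\log R$, and the others are $O(\log R)$. Since $\bar a_1$ and $c_1$ are $O(1/R)$, we get $h=O(\log R)$ and $h'=-R/2+O(\log R)$. Fix $R$ so large that

$$h'<0,\qquad\vartheta h'+h\ge0,\qquad\bar a_1<c_1<a_1,\qquad 2b_1<b_2.\tag{4.2}$$

Let $(a^k,b^k)$ equal $(\bar a,\bar b)$ for odd $k$ and $(a,b)$ for even $k$. For a positive vector $r\in B$, define

$$q^1\triangleq\log r-\log a^1,\qquad q^{k+1}\triangleq\vartheta q^k+\log b^k-\log a^{k+1}.$$

By (2.2), the points $a^k,b^k$ are the iterates of the algorithm, provided that $q^k\in N_A(a^k)$ for all $k$. Put $\gamma_k\triangleq\langle q^k,a^k-c\rangle$ and $\gamma_k'\triangleq\langle q^k,a^{k+1}-c\rangle$. The required inclusion holds if

$$\gamma_k\ge0,\qquad\gamma_k'\le h'.\tag{4.3}$$

By symmetry, $\gamma_{k+1}=\vartheta\gamma_k'+h$ and $\gamma'_{k+1}=\vartheta\gamma_k+h'$. So (4.2) shows that (4.3) passes from $k$ to $k+1$.

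To start the induction, take $r=b+\tau(b-\bar b)$ and let $\tau$ increase to $b_1/(b_2-b_1)<1$. Then $r_1\downarrow0$, while the other coordinates of $r$ have positive limits. Since $\bar a_1<c_1<a_1$, we get $\gamma_1\to+\infty$ and $\gamma_1'\to-\infty$. Thus (4.3) holds for $k=1$ and a suitable $r\in B$. By (b), this proves (i) for $n=4$.

For $n>4$, halve all the points and append $n-4$ coordinates equal to $1/(2n-8)$. This halves all the inner products above. ∎

In particular, the misprinted algorithm can cycle on a triangle and a segment. This has no bearing on the intended algorithm, which is the case $\theta=\mathbf 1$.

## 5. THE CASE OF ORTHOGONAL PROJECTIONS

For $f(x)=\frac12\|x\|^2$ some negative weights are safe, although the last term of (2.3) then has the wrong sign.

**Theorem 5.1** *Let $\alpha\ge0$, $0\le\beta<1$ and $2\alpha+\beta\le1$. For all $m$ and $n$, every $\theta\in[-\alpha,\beta]^m$ is safe for orthogonal projections.*

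**Proof.** We control the unfavorable term by comparing different cycles of the same trajectory. Combining monotonicity inequalities at different times in this way is the idea of the multipliers of Zames and Falb [20].

Put $d_i^k\triangleq x_i^k-x_{i-1}^k=\theta_iq_i^{k-1}-q_i^k$ for $k\ge1$, and $d_i^0\triangleq0$. With sums over $1\le i\le m$ and $1\le k\le N$, define

$$X_N\triangleq\sum\|d_i^k\|^2,\qquad Y_N\triangleq\sum\|d_i^k-d_i^{k-1}\|^2,\qquad\Gamma_N\triangleq\sum G_i(k-1,k).$$

Let $w_{kl}\triangleq\beta^{|k-l|-1}$ for $k\ne l$, where $0^0=1$, and let $w_{kk}\triangleq0$. For fixed $N$ and $0\le i\le m$, put

$$W_i\triangleq\sum_{1\le k<l\le N}w_{kl}\|x_i^k-x_i^l\|^2.$$

Substituting $x_{i-1}^k=x_i^k-d_i^k$ and expanding, we obtain

$$W_{i-1}-W_i=\sum_{1\le k<l\le N}w_{kl}\|d_i^k-d_i^l\|^2+2\sum_{k,l=1}^Nw_{kl}\bigl[G_i(k,l)-\theta_iG_i(k-1,l)+\theta_iG_i(k-1,k)\bigr].\tag{5.1}$$

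We claim that the second sum is nonnegative. Recall that $G_i\ge0$ and $G_i(0,l)=G_i(l,l)=0$.

**Case I.** $0\le\theta_i\le\beta$. Then $\theta_iw_{kl}\le w_{k-1,l}$ for $l\ne k-1$. So each negative term $-\theta_iw_{kl}G_i(k-1,l)$ is compensated by the term $w_{k-1,l}G_i(k-1,l)$.

**Case II.** $-\alpha\le\theta_i<0$. Only the last term in the brackets can be negative. Since $|\theta_i|\sum_lw_{kl}\le2\alpha/(1-\beta)\le1=w_{k-1,k}$, its sum over $l$ is compensated by the term $w_{k-1,k}G_i(k-1,k)$.

Summing (5.1) over $i$ now gives $Y_N-X_1\le W_0-W_m$. Since $x_0^k=x_m^{k-1}$, it follows that

$$Y_N\le X_1+\sum_{l=1}^{N-1}\beta^{l-1}\|x_m^l-r\|^2\le X_1+m\sum_{l=1}^{N-1}l\beta^{l-1}X_l.\tag{5.2}$$

Let $\rho\triangleq\max(\alpha,\beta)<1$. With $q_i^{-1}\triangleq0$, we have

$$q_i^k-q_i^{k-1}=\theta_i(q_i^{k-1}-q_i^{k-2})-(d_i^k-d_i^{k-1}),$$

and therefore $\sum\|q_i^k-q_i^{k-1}\|^2\le(1-\rho)^{-2}Y_N$. For $k\ge2$,

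$$G_i(k-1,k)\le G_i(k-1,k)+G_i(k,k-1)=\langle q_i^k-q_i^{k-1},\,x_i^k-x_i^{k-1}\rangle,$$

and $x_i^k-x_i^{k-1}$ is a sum of $m$ consecutive steps. The Cauchy–Schwarz inequality yields

$$\Gamma_N\le\frac m{1-\rho}\sqrt{X_NY_N}.\tag{5.3}$$

Finally, summing (2.3) gives, for $c\in C$,

$$V_m^N(c)+\tfrac12X_N+(1-\beta)\sum\sigma_i^{k-1}(c)\le\tfrac12\|r-c\|^2+\alpha\Gamma_N.\tag{5.4}$$

Suppose that $X_N\to\infty$. Then (5.2) and dominated convergence give $Y_N=o(X_N)$. Hence $\Gamma_N=o(X_N)$, which contradicts (5.4). Thus $X_N$ is bounded, and by (5.2)–(5.4) so are $Y_N$, $\Gamma_N$ and $\sum\sigma_i^{k-1}(c)$.

By (2.3), the increments of $V_m^k(c)\ge0$ are bounded above by a summable sequence, so $V_m^k(c)$ converges. As $\sigma_i^k(c)\to0$, the distance $\|x_m^k-c\|$ converges for every $c\in C$. Since $d_i^k\to0$, there is a cluster point in $C$. Taking it as $c$ completes the proof. ∎

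The dimension enters only at the last step, so in a Hilbert space the same proof and Opial's lemma give weak convergence. To show that the bound is sharp we use a known device; see Oikhberg [15] for much more on products of projections.

**Lemma 5.1** *Let $T$ be a linear map of $\mathbf R^N$ with $\|T\|<1$. There are finitely many subspaces of $\mathbf R^N\times\mathbf R^N$ such that successive orthogonal projections onto them take $(x,0)$ to $(Tx,0)$, for every $x$.*

**Proof.** Choose an integer $\ell$ with $\rho\triangleq\cos^{2\ell}(\frac{\pi}{2\ell})>\|T\|$. Write $T=\rho QD$, where $Q$ is orthogonal and $D$ is symmetric with $0\le D\le I$. Project onto the range of the isometry $y\mapsto(D^{1/2}y,(I-D)^{1/2}y)$, and then onto $\mathbf R^N\times\{0\}$. This takes $(x,0)$ to $(Dx,0)$.

Now let $\phi$ run through $\frac{j\pi}{2\ell}$, $j=1,\ldots,\ell$. Project first onto all the subspaces $\{(y\cos\phi,y\sin\phi)\mid y\in\mathbf R^N\}$, and then onto all the subspaces $\{(Qy\sin\phi,y\cos\phi)\mid y\in\mathbf R^N\}$. Each step multiplies $y$ by $\cos\frac{\pi}{2\ell}$, so the result is $(\rho QDx,0)$. ∎

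**Theorem 5.2** *Let $\alpha\ge0$, $0\le\beta<1$ and $2\alpha+\beta>1$. For some $m$, $n$ and $\theta\in[-\alpha,\beta]^m$, there is a problem with polyhedral sets for which Algorithm 2.1, with orthogonal projections, has a nonconstant periodic sequence of iterates in one of the sets.*

**Proof.** Choose $J$ with $2\alpha(1+\beta+\cdots+\beta^{J-1})>1$, and put $N\triangleq2J+1$. Index the unit vectors $e_j$ of $\mathbf R^N$ modulo $N$, and let $Ue_j\triangleq e_{j+1}$. With $\gamma_j\triangleq2(1+\beta+\cdots+\beta^{J-j})$, define

$$g\triangleq-\gamma_1e_1,\qquad g'\triangleq(1-\beta)^{-1}\mathbf 1-\sum_{j=2}^J\gamma_je_j.$$

Let $Z$ be the linear map commuting with $U$ for which

$$Ze_0=(I+\alpha U^{-1})g+(I-\beta U^{-1})g'.\tag{5.5}$$

Setting $\gamma_{J+1}\triangleq0$, we have $\gamma_j-\beta\gamma_{j+1}=2$ for $1\le j\le J$. This gives

$$Z=(1-\alpha\gamma_1)I+\sum_{j=1}^J(U^{-j}-U^j).$$

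As $\alpha\gamma_1>1$, the symmetric part of $Z$ is negative definite. This remains true if we add a small positive multiple of $e_0$ to both $g$ and $g'$ and redefine $Z$ by (5.5). After this change, the coordinate with index $0$ of each of $g,g'$ is positive and strictly exceeds its other coordinates.

For $\varepsilon>0$ and all integers $k$, put

$$q^k\triangleq\varepsilon U^kg,\qquad p^k\triangleq\varepsilon U^kg',\qquad a^k\triangleq e_k+p^k-\beta p^{k-1},\qquad T\triangleq(I+\varepsilon Z)U.$$

Let $A\triangleq\operatorname{conv}\{0,a^1,\ldots,a^N\}$ and $B\triangleq\operatorname{conv}\{0,e_1,\ldots,e_N\}$. For small $\varepsilon$ we have

$$\|T\|<1,\qquad q^k\in N_A(a^k),\qquad p^k\in N_B(e_k),\qquad Te_{k-1}-a^k=q^k+\alpha q^{k-1}.\tag{5.6}$$

This describes a periodic solution of (2.2). It remains to reach it from zero initial memory.

Identify $\mathbf R^N$ with the first factor of $\mathbf R^N\times\mathbf R^N$, and let $e$ be a unit vector in the second factor. Take

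$$C_1\triangleq A+\mathbf Re,\qquad C_2\triangleq\{x\mid\langle e-\beta p^0,x\rangle\le M\},\qquad C_3\triangleq B,$$

with weights $-\alpha,0,\beta$, where $M$ is so large that $A\subset C_2$. Let $C_4,\ldots,C_m$ be the subspaces of Lemma 5.1, with weights $0$. All these sets contain the origin.

Choose $\tau$ so that $y\triangleq a^1+\beta p^0+\tau e$ lies on the boundary of $C_2$, and put $r\triangleq a^1+q^1+(\tau+1)e$. In the first cycle,

$$x_1^1=a^1+(\tau+1)e,\quad q_1^1=q^1,\quad x_2^1=y=e_1+p^1+\tau e,\quad x_3^1=e_1,\quad q_3^1=p^1+\tau e.$$

By (5.6) and induction, for $k\ge2$ we get $x_1^k=x_2^k=a^k$, $q_1^k=q^k$, $x_3^k=e_k$ and $q_3^k=p^k+\beta^{k-1}\tau e$. ∎

We conclude with equal weights. Let $\Theta(f)$ be the set of real numbers $\vartheta$ such that $(\vartheta,\ldots,\vartheta)\in\mathbf R^m$ is safe for $f$ for every $m\ge2$.

**Theorem 5.3** *For every admissible $f$ in dimension $n\ge4$,*

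$$[0,1]\subseteq\Theta(f)\subseteq[-\tfrac12,1].$$

*The first inclusion is an equality for $I$-projections on a simplex with at least five vertices. The second is an equality for orthogonal projections.*

**Proof.** By Theorems 3.3, 4.1 and 5.1, we need only show that no $\vartheta<-\frac12$ belongs to $\Theta(f)$.

Identify the first coordinate plane of $\mathbf R^n$ with the complex plane. Let $\omega\triangleq e^{2\pi\mathrm i/3}$, and let $C_1$ be the triangle with vertices $1,\omega,\omega^2$. If $\kappa\ne0$ and $|\arg\kappa|<\pi/3$, then $\kappa\omega^k$ is an interior point of $N_{C_1}(\omega^k)$ in $\mathbf R^n$.

For $\kappa=e^{-\pi\mathrm i/3}$, the real part of $\kappa(1-\vartheta\bar\omega)$ is $\frac12+\vartheta<0$. We can therefore choose a small $\kappa\ne0$ with $|\arg\kappa|<\pi/3$ for which $T\triangleq\omega\,(1+\kappa(1-\vartheta\bar\omega))$ has modulus less than $1$. Then

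$$T\omega^{k-1}-\omega^k=\kappa\omega^k-\vartheta\kappa\omega^{k-1}.\tag{5.7}$$

Let $C_2,\ldots,C_m\subseteq\mathbf R^4\subseteq\mathbf R^n$ be the subspaces which Lemma 5.1 associates with multiplication by $T$.

By (c) we may assume that $0\in S$, $f(0)=0$, $\nabla f(0)=0$ and $\nabla^2f(0)=I$, and we may replace $f$ by $f_\tau(x)\triangleq\tau^{-2}f(\tau x)$. As $\tau\downarrow0$, the function $f_\tau$ and its gradient converge to $\frac12\|x\|^2$ and its gradient, uniformly on bounded sets. By convexity, if $y_\tau\to y$, then $P_{C_i}^{f_\tau}(y_\tau)$ tends to the orthogonal projection of $y$ onto $C_i$. Hence

$$y_\tau^k\triangleq P_{C_m}^{f_\tau}\cdots P_{C_2}^{f_\tau}(\omega^{k-1})\to T\omega^{k-1}.$$

Since $\vartheta^3\ne1$, the equations

$$q^k-\vartheta q^{k-1}=\nabla f_\tau(y_\tau^k)-\nabla f_\tau(\omega^k)$$

have a unique solution of period three. By (5.7), it tends to $\kappa\omega^k$ as $\tau\downarrow0$. Thus $q^k\in N_{C_1}(\omega^k)$ for small $\tau$. Define $r$ by $\nabla f_\tau(r)=\nabla f_\tau(\omega)+q^1$. Then (a) and (2.2) give $x_1^k=\omega^k$ for all $k\ge1$. ∎

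The number of sets in the last two constructions depends on the weights. We leave open the exact range of negative weights for orthogonal projections and a fixed $m$.

## APPENDIX: ADMISSIBLE FUNCTIONS AND THEIR PROJECTIONS

The following material is standard; see [1], [4] and [18], Sections 25–26.

**Definition A.1** *A closed proper convex function $f$ on $\mathbf R^n$, with zone $S\triangleq\operatorname{int}\operatorname{dom}f\neq\emptyset$, is admissible if:*

*(i) $f$ is a Legendre function, that is, essentially smooth and essentially strictly convex;*

*(ii) $f$ is co-finite, that is, its conjugate $f^*$ is finite everywhere;*

*(iii) $f$ is twice continuously differentiable on $S$, with a positive definite Hessian.*

For such a function, $\nabla f$ is a homeomorphism of $S$ onto $\mathbf R^n$. The Bregman distance is

$$D_f(x,y)\triangleq f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad y\in S.$$

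Let $\Omega$ be a closed convex set which meets $S$, and let $z\in S$. Then $D_f(\cdot,z)$ has a unique minimizer $P_\Omega^f(z)$ over $\Omega$, and by [1], Section 3,

$$x=P_\Omega^f(z)\iff x\in\Omega\cap S\ \text{ and }\ \nabla f(z)-\nabla f(x)\in N_\Omega(x).\tag{A.1}$$

The map $P^f_\Omega\circ(\nabla f)^{-1}$ is the gradient of the finite convex function $\zeta\mapsto\max_{x\in\Omega}(\langle\zeta,x\rangle-f(x))$, and is therefore continuous. Direct expansion gives, for $c,x,y\in S$,

$$D_f(c,x)-D_f(c,y)=D_f(y,x)+\langle\nabla f(x)-\nabla f(y),y-c\rangle.\tag{A.2}$$

**Lemma A.1** *Let $f$ be admissible. For $c\in S$ and $M\ge0$, the set $\{x\in S\mid D_f(c,x)\le M\}$ is compact. For every compact convex $K\subset S$ there is $L\ge1$ such that*

$$L^{-1}I\le\nabla^2f\le LI\quad\text{on }K,\tag{A.3}$$

*and hence $D_f(x,y)\ge\|x-y\|^2/(2L)$ for $x,y\in K$.*

**Proof.** With $\zeta=\nabla f(x)$ we have $D_f(c,x)=f(c)+f^*(\zeta)-\langle\zeta,c\rangle$. This is a continuous function of $\zeta$. Since $f$ is bounded on a ball of some radius $\varepsilon>0$ about $c$, it is at least $\varepsilon\|\zeta\|$ minus a constant. Its sublevel sets are thus compact, and so are their images under $(\nabla f)^{-1}$. The remaining assertions follow from (iii) and Taylor's formula. ∎
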